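# A KERNEL TRICK FOR TROPICAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Gaubert, Boïté and Molfessis train a tropical classifier of degree $s$ in dimension $d$ through a Shapley operator with one coordinate for each of the $\binom{s+d-1}{s}$ monomials. We remove this expansion, for $p$ rational data points and any number of classes. The optimal margin in the Veronese space is the spectral radius of a Shapley operator of dimension $p$, which is evaluated by integer programming. Combined with a recent algorithm for sup-norm contractions, this gives an exactly optimal classifier with at most $p$ monomials in time $d^{O(d)}L^{O(1)}$, where $L$ is the input size with $s$ written in binary. In unbounded dimension, we reach the optimal margin in polynomial time up to an additive error $O(R\sqrt p)$, where $R$ is the largest Hilbert distance between points of different classes. This error depends on neither $s$ nor $d$. Conversely, exact training is as hard as integer programming in $d-2$ variables, and an error of $cR\sqrt p$ is NP-hard to achieve for some constant $c>0$.

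## 1. Introduction

**Motivation and context.** Tropical support vector machines (SVMs) go back to Gärtner and Jaggi [11]. They were applied to phylogenomics by Tang et al. (2020) [24], and their generalization error was studied by Yoshida et al. (2021) [25].

Allamigeon, Gaubert, Boïté and Molfessis [4] connected them with mean payoff games. Their main result builds a separating tropical hyperplane of margin at least $-\rho(T)$ from an eigenvector of a Shapley operator $T$ with negative spectral radius $\rho(T)$ [4, Propositions 1 and 5]. They approximate this eigenvector in pseudo-polynomial time. To fit tropical polynomials, they apply the same result after a Veronese embedding [4, Proposition 7]. They point out that the dimension then explodes, and raise the question of learning sparse polynomials directly, for which they offer a heuristic.

Mean payoff games have since been solved in polynomial time by an algorithm of OpenAI; see Fearnley (2026) [9] and Comin (2026) [7]. This makes the method of [4] exact and polynomial *in the number of monomials*, which is the best bound we are aware of. That number is of order $s^{d-1}$ when $d$ is fixed, and is exponential when $s$ and $d$ grow together. Classical SVMs avoid the analogous cost by the kernel trick. We give a tropical counterpart and determine how far it can go.

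**The tropical polynomial classification problem.** We are given points $x_1,\dots,x_p\in\mathbb R^d$, $d\ge2$, with labels $y_1,\dots,y_p$ forming $n\ge2$ nonempty classes. We write $j\sim k$ when $y_j\ne y_k$, and set
$$\|x\|_H:=\max_i x_i-\min_i x_i,\qquad R:=\max_{j\sim k}\|x_j-x_k\|_H .$$

Let $\mathcal A\subset\mathbb R^d$ be nonempty and compact. An *$\mathcal A$-classifier* $f$ consists of one tropical polynomial per class,
$$f^\ell(x)=\max_{\alpha\in I^\ell}\big(c^\ell_\alpha+\langle\alpha,x\rangle\big),\qquad I^\ell\subset\mathcal A\ \text{ finite and nonempty},$$
and predicts the class whose polynomial is largest. Its margins are
$$\operatorname{mar}_k(f):=f^{y_k}(x_k)-\max_{\ell\ne y_k}f^\ell(x_k),\qquad \operatorname{mar}(f):=\min_k\operatorname{mar}_k(f).$$
The *optimal margin* $\nu(\mathcal A)$ is the supremum of $\operatorname{mar}(f)$. The main cases are
$$\mathcal A_s:=\{\alpha\in\mathbb N^d,\ \textstyle\sum_i\alpha_i=s\},\qquad \Delta:=\{\beta\in\mathbb R_{\ge0}^d,\ \sum_i\beta_i=1\}.$$
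We put $\nu_s:=\nu(\mathcal A_s)$ and $\nu_\infty:=\nu(\Delta)$, and say that an $\mathcal A_s$-classifier has *degree* $s$.

When it is positive, $\nu_s$ is the best margin, in the sense of [4], of a tropical hyperplane separating the Veronese images $(\langle\alpha,x_k\rangle)_{\alpha\in\mathcal A_s}$; see the proof of Proposition 3. Since $|\langle\alpha-\alpha',h\rangle|\le s\|h\|_H$ for $\alpha,\alpha'\in\mathcal A_s$, it certifies a margin $\nu_s/s$ in the initial space. This is the quantity optimized in [4] and here. The actual distance to the decision boundary in $\mathbb R^d$ may be larger.

In algorithmic statements the data are rational, and $L$ is the bit size of the input, *with $s$ in binary*. Margins and $R$ scale with the data, so we may clear denominators when convenient.

**Contribution.** We express $\nu_s$ as the spectral radius of a Shapley operator indexed by the data points (Proposition 3), and derive the following results. The algorithms handle any number of classes and return classifiers with at most $p$ monomials.

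1. *Exact training* (Theorem 5). An optimal classifier of degree $s$ is computed in time $\min\{|\mathcal A_s|,d^{O(d)}\}\,L^{O(1)}$, or in randomized time $(\log 2d)^{O(d)}L^{O(1)}$. In fixed dimension, the dependence on the degree drops from a power of $s$ to a power of $\log s$.
2. *Unbounded dimension* (Theorem 8). The best value of $\nu_s/s$ over all degrees is attained, equals $\nu_\infty$, and is computed in polynomial time. For a prescribed degree, a classifier with margin at least $s\nu_\infty-O(R\Phi)\ge\nu_s-O(R\Phi)$ is computed in polynomial time, where
$$m:=\min(s,d,p),\qquad \Phi:=\min\Big\{m,\sqrt{m\ln(ep/m)}\Big\}\le\sqrt p. \tag{1.1}$$
The worst case of $(s\nu_\infty-\nu_s)/R$ has order exactly $\Phi$ for all $s\ge1$ and $d,p\ge3$ (Proposition 14).
3. *Approximation scheme* (Corollary 9). The value $\nu_s/s$ is reached up to $\varepsilon R$ in time $d^{O(\varepsilon^{-2}\log p)}L^{O(1)}$, for every degree.
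4. *Lower bounds* (Theorem 12). Exact training contains integer programming in $d-2$ variables. An error of $cR\sqrt p$ is NP-hard to achieve for some $c>0$. Under the exponential time hypothesis, the logarithmic exponent in item 3 is nearly optimal for small fixed $\varepsilon$.

Several ingredients are borrowed. The use of one affine piece per observation goes back to Afriat [2]. It is standard in convex and difference-of-convex regression; see Siahkamari et al. (2020) [22]. Slopes there are real and the problem is convex, whereas the exponents here are integers, which is what leads to a game. The fixed point and integer programming algorithms are used as black boxes. The rounding and hardness techniques are credited where they appear.

## 2. A Shapley operator on the data points

Let $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. A *Shapley operator* is an order-preserving self-map $S$ of $\mathbb R_{\max}^N$ that commutes with the addition of constants. It is nonexpansive for the sup norm on finite vectors. Its spectral radius $\rho(S)$ is the largest $\lambda$ such that $S(u)=\lambda+u$ for some $u$ not identically $-\infty$. For continuous $S$, the Collatz–Wielandt formula [3, Section 2] states that
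$$\rho(S)=\inf\{\lambda\in\mathbb R,\ \exists u\in\mathbb R^N,\ S(u)\le\lambda+u\}. \tag{2.1}$$

For finite $\mathcal A$, the operator of [4] acts on vectors $a$ indexed by $\mathcal A$. The tropical projection on class $\ell$ is
$$T^\ell(a)_\alpha=\max_{k:\,y_k=\ell}\Big(\langle\alpha,x_k\rangle+\min_{\beta\in\mathcal A}\big(a_\beta-\langle\beta,x_k\rangle\big)\Big),$$
and $T(a)_\alpha$ is the second largest of $T^1(a)_\alpha,\dots,T^n(a)_\alpha$.

We work instead with the *kernel operator*, which acts on vectors $u$ indexed by the data:
$$K(u)_j:=\max_{\alpha\in\mathcal A}\ \min_{k\sim j}\big(\langle\alpha,x_j-x_k\rangle+u_k\big). \tag{2.2}$$
In the corresponding game, Max proposes a monomial at the point $x_j$. Min then moves to a point $x_k$ of another class and pays $\langle\alpha,x_j-x_k\rangle$. Monomials are now actions rather than states.

A *selection* is a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_p)\in\mathcal A^p$. We give the arc $j\to k$, for $j\sim k$, the weight $\langle\alpha_j,x_j-x_k\rangle$, and let $\mu(\boldsymbol\alpha)$ be the least mean weight of a simple cycle.

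**Lemma 1.** *Let $\mathcal A$ be compact and $\tau\in\mathbb R^p$. There is an $\mathcal A$-classifier with $\operatorname{mar}_k(f)\ge\tau_k$ for all $k$ if and only if some selection $\boldsymbol\alpha$ and some $u\in\mathbb R^p$ satisfy*
$$u_j+\tau_k\le\langle\alpha_j,x_j-x_k\rangle+u_k\qquad\text{for all } j\sim k. \tag{2.3}$$
*In that case one may take*
$$f^\ell(x)=\max_{j:\,y_j=\ell}\big(u_j+\langle\alpha_j,x-x_j\rangle\big). \tag{2.4}$$
*Moreover, $\nu(\mathcal A)=\max_{\boldsymbol\alpha}\mu(\boldsymbol\alpha)\ge0$, and this margin is attained.*

*Proof.* Given $f$, put $u_j=f^{y_j}(x_j)$, and let $\alpha_j$ be the exponent of a term attaining this value. This term is the function $x\mapsto u_j+\langle\alpha_j,x-x_j\rangle$. For $k\sim j$, its value at $x_k$ is at most $f^{y_j}(x_k)\le u_k-\tau_k$. This is (2.3).

Conversely, the classifier (2.4) has $f^{y_k}(x_k)\ge u_k$, and (2.3) gives $f^\ell(x_k)\le u_k-\tau_k$ for $\ell\ne y_k$.

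Now fix $\boldsymbol\alpha$ and take all $\tau_k$ equal to $\nu$. Then (2.3) is a system of difference constraints in $u$. It is feasible exactly when subtracting $\nu$ from every weight leaves no negative cycle, that is, when $\nu\le\mu(\boldsymbol\alpha)$. The continuous function $\mu$ attains its maximum on $\mathcal A^p$, and it vanishes on constant selections. $\square$

For the rest of this section, $\mathcal A$ is finite and $W\ge1$ bounds all the numbers $|\langle\alpha,x_j-x_k\rangle|$. A selection is *greedy at $u$* if each $\alpha_j$ attains the maximum in (2.2).

**Lemma 2.** (i) *If $\boldsymbol\alpha$ is greedy at $u\in\mathbb R^p$, then*
$$\min_j\,(K(u)-u)_j\ \le\ \mu(\boldsymbol\alpha)\ \le\ \nu(\mathcal A)\ \le\ \max_j\,(K(u)-u)_j .$$

(ii) *For $0<\theta<1$ and $B=W/(1-\theta)$, the map $F(v)=K(\theta v)$ is a $\theta$-contraction of $[-B,B]^p$ into itself for the sup norm. If $v$ is within $\eta$ of its fixed point and $u=\theta v$, then*
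$$\|K(u)-u\|_H\le4W(1-\theta)+4\eta .$$

*Proof.* (i) For the greedy selection, the arc $j\to k$ has weight at least $K(u)_j-u_k$. Summing along a cycle gives the first inequality. The second is Lemma 1.

For an arbitrary selection, every $j$ has an outgoing arc $j\to k$ of weight at most $K(u)_j-u_k$. Following such arcs produces a cycle of mean at most $\max_j(K(u)-u)_j$. By Lemma 1, this gives the third inequality.

(ii) The operator $K$ is nonexpansive and $\|F(v)\|_\infty\le W+\theta\|v\|_\infty$, which proves the first assertion. Let $v^*$ be the fixed point. For $j\sim k$,
$$v^*_j\le W+\theta v^*_k\le W+v_k^*+(1-\theta)B=v_k^*+2W .$$
Any two indices are joined by at most two arcs, so $\|v^*\|_H\le4W$. Hence the vector $K(\theta v^*)-\theta v^*=(1-\theta)v^*$ has Hilbert seminorm at most $4W(1-\theta)$. Replacing $v^*$ by $v$ changes each of its coordinates by at most $2\eta$. $\square$

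The next statement shows that $K$ computes the same quantity as the operator of [4].

**Proposition 3.** *For finite $\mathcal A$ and any number of classes,*
$$\nu(\mathcal A)=\rho(K)=-\rho(T).$$

*Proof.* By (2.1), $\rho(K)=\inf_u\max_j(K(u)-u)_j$. By Lemma 2, this infimum equals $\nu(\mathcal A)$.

Since $T(a)\le a$, we have $\rho(T)\le0$. By (2.1), it remains to show that, for $\nu>0$, the inequality $T(a)\le a-\nu$ has a finite solution if and only if $\nu\le\nu(\mathcal A)$.

Suppose that $T(a)\le a-\nu$. Put $u_j=\max_\alpha(\langle\alpha,x_j\rangle-a_\alpha)$, and let $\alpha_j$ attain this maximum. Then $T^{y_j}(a)_{\alpha_j}=a_{\alpha_j}$, so every other class $\ell$ has $T^\ell(a)_{\alpha_j}\le a_{\alpha_j}-\nu$. For $k\sim j$, this yields
$$\langle\alpha_j,x_k\rangle-u_k\le a_{\alpha_j}-\nu=\langle\alpha_j,x_j\rangle-u_j-\nu .$$
This is (2.3) with $\tau_k=\nu$.

Conversely, let $\operatorname{mar}(f)\ge\nu$. Delete every term of $f^\ell$ that attains $f^\ell$ at no point of class $\ell$. The margin does not decrease. The sets $I^\ell$ are now disjoint: if $\alpha\in I^\ell\cap I^{\ell'}$ and $c^\ell_\alpha\le c^{\ell'}_\alpha$, then $f^{\ell'}\ge f^\ell$ at some point of class $\ell$, a contradiction.

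Put $a_\alpha=-c^\ell_\alpha$ for $\alpha\in I^\ell$. For the other exponents, choose $a_\alpha$ so large that $\langle\alpha,x_k\rangle-a_\alpha\le f^{y_k}(x_k)-\nu$ for all $k$. The hyperplane with apex $a$ and sectors $I^\ell$ then separates the Veronese images with margin $\nu$. In particular $T^\ell(a)_\alpha\le a_\alpha-\nu$ whenever $\alpha\notin I^\ell$, so $T(a)\le a-\nu$. $\square$

*Remark 4.* The number $p$ of monomials in (2.4) cannot be reduced in general. Take $x_j=(j,0,\dots,0)$ with alternating labels, and $s\ge p-1$. The selection $\alpha_j=(j-1,s-j+1,0,\dots,0)$ gives each cycle the total weight $\frac12\sum(j-k)^2>0$, so $\nu_s>0$. The region where a given term attains $\max_\ell f^\ell$ is convex. When the margin is positive, it therefore contains at most one data point.

## 3. Exact tropical support vector machines

We rely on two known algorithms.

**(A) Sup-norm contractions** (OpenAI; see [9, Theorem 3.9 and Section 4] and [7]). *Let $B,\eta>0$ and $\theta\in(0,1)$ be rational. Let $F$ be a $\theta$-contraction of $[-B,B]^p$ into itself for the sup norm, given by an evaluation oracle. A deterministic algorithm finds a rational point within $\eta$ of the fixed point. The number of queries, their bit size and the remaining work are polynomial in $p$ and in the bit sizes of $B,\eta,\theta$.*

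The statement in [9] concerns the unit cube and the residual $\|F(v)-v\|_\infty$. The form above follows by rescaling and asking for residual $(1-\theta)\eta$.

**(B) Integer programming.** *Given a rational system of linear inequalities of bit size $L$ in $r$ variables, one can find an integer solution, or decide that there is none, in deterministic time $r^{O(r)}L^{O(1)}$ [13], and in randomized time $(\log 2r)^{O(r)}L^{O(1)}$ [18].*

Algorithm 1 recovers an exact strategy from a discounted approximation, in the manner of Zwick and Paterson [26]. It accesses $\mathcal A$ only by asking for maximizers in (2.2).

---

**Algorithm 1** Exact training with the kernel operator

1. **input**: integer data, a finite set $\mathcal A\subset\mathbb Z^d$ with an oracle returning maximizers in (2.2), and an integer bound $W$.
2. $\eta:=1/(16p^2)$; $\ \theta:=1-\eta/W$
3. find by (A) a point $v$ within $\eta$ of the fixed point of $v\mapsto K(\theta v)$
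4. $\boldsymbol\alpha:=$ a greedy selection at $\theta v$
5. $\nu:=\mu(\boldsymbol\alpha)$; solve (2.3) for $u$, with all $\tau_k=\nu$
6. **return** the classifier (2.4) and the margin $\nu$

---

**Theorem 5.** *Algorithm 1 returns $\nu(\mathcal A)$ and an optimal $\mathcal A$-classifier with at most $p$ monomials. Its number of oracle calls and its remaining work are polynomial in the bit sizes of the data, of $W$, and of the largest element of $\mathcal A$.*

*In particular, for rational data, $\nu_s$ and an optimal classifier of degree $s$ are computed in deterministic time*
$$\min\{|\mathcal A_s|,\ d^{O(d)}\}\cdot L^{O(1)},$$
*and, with bounded error, in randomized time $(\log2d)^{O(d)}L^{O(1)}$.*

*Proof.* Lemma 2 gives
$$0\le\nu(\mathcal A)-\mu(\boldsymbol\alpha)\le 8\eta=\frac1{2p^2}.$$
By Lemma 1, both numbers are means of simple cycles with integer weights, so they have denominators at most $p$. Two distinct such numbers differ by at least $1/p^2$. Hence $\mu(\boldsymbol\alpha)=\nu(\mathcal A)$, and the output is optimal by Lemma 1.

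Each evaluation of $K$ takes $p$ oracle calls, so steps 3 and 4 have the stated cost by (A). Step 5 is a minimum cycle mean computation [14], followed by a shortest path computation.

For $\mathcal A_s$, take $W=1+s\max_{j,k}\|x_j-x_k\|_\infty$. The oracle can be implemented by enumerating $\mathcal A_s$. Alternatively, let $Q$ be a common denominator of the query $u$. Then $K(u)_j$ is a multiple of $1/Q$ of absolute value at most $W+\|u\|_\infty$. Moreover, $K(u)_j\ge t$ if and only if the system
$$\alpha\ge0,\qquad \sum_i\alpha_i=s,\qquad \langle\alpha,x_j-x_k\rangle\ge t-u_k\quad(k\sim j)$$
has an integer solution. After eliminating $\alpha_d$, this system has $d-1$ variables and size $L^{O(1)}$. Binary search on $t$ finds a maximizer with $L^{O(1)}$ calls to (B). In the randomized case, each call is repeated enough times for a union bound. $\square$

*Remark 6.* The known exponents in (A) are very large. Step 3 can also be carried out by iterating $F$ from $0$, which takes $O(p^2W\log(pW))$ iterations. This version does not use (A), is still exact, and runs in time $d^{O(d)}(LW)^{O(1)}$. It is pseudo-polynomial, like the algorithm of [4], but the exponent of $s$ no longer depends on $d$.

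## 4. Tropical polynomials in high dimension

We now remove the exponential dependence on $d$. By Lemma 1, $\nu_\infty$ is the value of the linear program
$$\max\ \nu\quad\text{subject to}\quad\beta_1,\dots,\beta_p\in\Delta,\qquad u_j+\nu\le\langle\beta_j,x_j-x_k\rangle+u_k\quad(j\sim k). \tag{4.1}$$
Once $u$ is fixed, the constraints on the different $\beta_j$ are independent. Each vector $s\beta_j$ can therefore be rounded to a monomial separately, and the errors do not accumulate. For the rounding, we use the algorithmic form of Spencer's theorem [23].

**(C) Vector balancing** ([15, Theorem 3], for diagonal matrices). *Given $a_1,\dots,a_N\in[-1,1]^p$ with $N\le p$, a deterministic polynomial-time algorithm finds signs $\chi_i$ such that $\|\sum_i\chi_ia_i\|_\infty\le C_0\sqrt{N\ln(ep/N)}$, where $C_0$ is an absolute constant.*

The next lemma adapts to Hilbert's seminorm the approximate Carathéodory bound of Reis and Rothvoss [17]. Like theirs, its proof uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [16].

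**Lemma 7.** *Let $z_1,\dots,z_q\in\mathbb R^d$ satisfy $\|z_k\|_H\le R$, with $q<p$, and let $\beta\in s\Delta$. There is $\alpha\in\mathcal A_s$ such that $|\langle\alpha-\beta,z_k\rangle|\le CR\Phi$ for all $k$, where $C$ is an absolute constant. For rational input, it is found in polynomial time.*

*Proof.* If the coordinates of $h$ sum to zero, then $|\langle h,z_k\rangle|\le\frac12R\|h\|_1$. In particular, we may assume $R>0$.

Replace $\beta$ by a vertex of the polytope $\{\beta'\in s\Delta,\ \langle\beta',z_k\rangle=\langle\beta,z_k\rangle\ \forall k\}$. It then has at most $\min(d,p)$ nonzero coordinates. Let $\varphi=\beta-\lfloor\beta\rfloor$. The sum $r$ of its coordinates is an integer, and $r\le m$. We construct $\varphi^0\in\mathbb N^d$ of sum $r$, and return $\alpha=\lfloor\beta\rfloor+\varphi^0$. For any such $\varphi^0$, the error is at most $rR\le mR$. It remains to obtain the second bound in (1.1).

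Let $J=\lceil\log_2p\rceil$. Round each coordinate of $\varphi$ up or down to a multiple of $2^{-J}$, keeping the sum equal to $r$, and call the result $\varphi^J$. Each scalar product with a $z_k$ changes by at most $R/2$.

Suppose that $t\ge1$, and that $\varphi^t\in2^{-t}\mathbb N^d$ has sum $r$ and support contained in that of $\varphi$. The integer vector $2^t\varphi^t$ has even sum, so it has an even number $2N$ of odd coordinates, and $2N\le\min(2^tm,p)$. If $N=0$, put $\varphi^{t-1}=\varphi^t$.

Otherwise, group the odd coordinates in pairs $(i,i')$. Apply (C) to the vectors $\big((z_{k,i}-z_{k,i'})/R\big)_k$, padded with zeros. For a pair with sign $\chi$, add $2^{-t}\chi$ to coordinate $i$ and subtract it from coordinate $i'$. The resulting vector $\varphi^{t-1}$ lies in $2^{-(t-1)}\mathbb N^d$, has sum $r$, and has no new nonzero coordinate.

The function $N\ln(ep/N)$ increases on $(0,p]$, and is at most $N\ln(ep/m)$ when $N\ge m$. It is thus at most $2^tm\ln(ep/m)$ here, which gives
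$$|\langle\varphi^{t-1}-\varphi^t,z_k\rangle|\le C_0R\,2^{-t/2}\sqrt{m\ln(ep/m)} .$$
Summing over $t$, and using $m\ln(ep/m)\ge1$ to absorb the initial error $R/2$, completes the proof. $\square$

**Theorem 8.** *For all $s\ge1$,*
$$s\nu_\infty-CR\Phi\ \le\ \nu_s\ \le\ s\nu_\infty. \tag{4.2}$$
*For rational data, the following are computed in deterministic time $L^{O(1)}$, with at most $p$ monomials in each case:*

(i) *a degree $s_0$ and a classifier of that degree with margin $s_0\nu_\infty$, which thus attains $\max_s\nu_s/s$;*

(ii) *for a given $s$, a classifier of degree $s$ with margin at least $s\nu_\infty-CR\Phi$, hence at least $\nu_s-CR\sqrt p$.*

*Proof.* The upper bound follows from $\mathcal A_s\subset s\Delta$. Let $(\beta_j),u$ be an optimal solution of (4.1). For rational data, a rational one is found in polynomial time.

For (i), let $s_0$ be a common denominator of the coordinates of the $\beta_j$. It has polynomial bit size. Apply (2.4) to the selection $(s_0\beta_j)$ and the vector $s_0u$.

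For (ii) and the lower bound, apply Lemma 7 for each $j$ to $s\beta_j$ and the vectors $x_j-x_k$, $k\sim j$. This gives $\alpha_j\in\mathcal A_s$ such that
$$su_j+s\nu_\infty-CR\Phi\le\langle\alpha_j,x_j-x_k\rangle+su_k\qquad(j\sim k).$$
Lemma 1 concludes. $\square$

Appendix A shows that the order of the error in (4.2) is optimal. Since the rounding is accurate for high degrees, and enumeration is affordable for low ones, we obtain a scheme that is uniform in $s$.

**Corollary 9.** *For rational data and $0<\varepsilon\le1$, a classifier $f$ of degree $s$ with $\operatorname{mar}(f)/s\ge\nu_s/s-\varepsilon R$ is computed in time $d^{O(\varepsilon^{-2}\log p)}L^{O(1)}$.*

*Proof.* We have $\Phi\le\sqrt{s\ln(ep)}$. If $s\ge C^2\varepsilon^{-2}\ln(ep)$, Theorem 8(ii) suffices. Otherwise, apply Theorem 5, using $|\mathcal A_s|\le d^s$. $\square$

*Remark 10.* Outliers can be handled in the same way. Fix a target margin $\gamma$. Minimize $\sum_k\xi_k$ subject to $\xi\ge0$ and to (2.3), with $\tau_k=\gamma-\xi_k$ and $\alpha_j\in s\Delta$. By Lemma 1, the value of this linear program is at most the hinge loss of any classifier of degree $s$. Rounding its solution gives, in polynomial time, a classifier $f$ of degree $s$ such that
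$$\sum_k\big(\gamma-CR\Phi-\operatorname{mar}_k(f)\big)_+\le\sum_k\big(\gamma-\operatorname{mar}_k(f')\big)_+$$
for every classifier $f'$ of degree $s$.

## 5. Limits of the kernel trick

All our lower bounds use two classes, one of which is a single point.

**Lemma 11.** *Let $g_k(\alpha)=\langle h_k,\alpha\rangle-b_k$, $1\le k\le q$, be affine functions on $\mathbb R^r$, and let $\Gamma\ge\|h_k\|_\infty+|b_k|/s$ for all $k$. In dimension $r+1$, let one class consist of the points*
$$x_k=-\big(h_k+(\Gamma-b_k/s)\mathbf 1,\ 0\big),\qquad 1\le k\le q,$$
*and the other of $x_{q+1}=0$. Then $R\le2\Gamma$ and*
$$2\nu_s=s\Gamma+\max_{\alpha\in\mathbb N^r,\ \sum\alpha_i=s}\ \min_kg_k(\alpha).$$
*The same formula, with $\mathbb R_{\ge0}^r$ in place of $\mathbb N^r$, gives $2s\nu_\infty$.*

*Proof.* The coordinates of $-x_k$ lie in $[0,2\Gamma]$, which bounds $R$. The simple cycles are $q+1\to k\to q+1$, with total weight
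$$\langle\alpha_{q+1},-x_k\rangle+\langle\alpha_k,x_k\rangle .$$
The second term is nonpositive, and vanishes for $\alpha_k=(0,\dots,0,s)$. The first term does not decrease, for any $k$, when the mass of the last coordinate of $\alpha_{q+1}$ is moved to the first coordinate. We may thus take $\alpha_{q+1}=(\alpha,0)$, and the weight becomes $s\Gamma+g_k(\alpha)$. Apply Lemma 1 to $\mathcal A_s$ and to $s\Delta$. $\square$

We call *$\delta$-gap 3SAT* the problem of distinguishing satisfiable 3CNF formulas with $M$ clauses from those in which every assignment violates at least $\delta M$ clauses. For some $\delta>0$, the following facts hold.

- The problem is NP-hard when each clause has three distinct variables and each variable occurs in exactly five clauses [10].
- Assume the exponential time hypothesis (ETH), that 3SAT in $N$ variables cannot be solved in time $2^{o(N)}$. Then the problem has no algorithm running in time $2^{O(M^{1-\zeta})}$, for any $\zeta>0$. This follows from the sparsification lemma [12] and the PCP theorem with quasi-linear size [8].

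Part (ii) below adapts the Hadamard matrix argument of Charikar, Newman and Nikolov [6]. Part (iii) uses blocks of square-root size, as in [1, 19], and subset tests in the spirit of Althöfer [5].

**Theorem 12.** *There are constants $c,\varepsilon_0>0$ such that the following hold, already for two classes.*

(i) *Integer programming feasibility in $r$ variables reduces in polynomial time to computing $\nu_s$ in dimension $r+2$. In particular, under ETH, $\nu_s$ cannot be computed in time $2^{o(d)}L^{O(1)}$.*

(ii) *Approximating $\nu_s$ within $cR\sqrt p$ is NP-hard, even when $s$, $d$ and $p$ are within constant factors of one another.*

(iii) *Under ETH, $\nu_s/s$ cannot be approximated within $\varepsilon_0R$ in time $L^{O((\log L)^{1-\zeta})}$, for any $\zeta\in(0,1)$.*

*Proof.* (i) Consider an integer system $Aw\ge b$ in $r$ variables. There is an explicit integer $D$ of polynomial bit size such that, if the system has an integer solution, it has one in $[-D,D]^r$ [21, Chapter 17]. Put $s=2rD$. On $\mathbb R^{r+1}$, define
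$$g_k(\alpha)=\sum_{i\le r}A_{ki}(\alpha_i-D)-b_k,$$
the last coordinate being a slack variable. By Lemma 11, the system has an integer solution if and only if $2\nu_s\ge s\Gamma$. The consequence under ETH follows because 3SAT in $r$ variables is an integer program in $r$ variables.

(ii) Take a formula with $N$ variables, each occurring five times, and $M=5N/3$ clauses. Introduce an unknown $\alpha_\lambda$ for each literal $\lambda$, and two unknowns $\alpha_\omega,\alpha'_\omega$ for each clause $\omega$. Consider the equations
$$\alpha_v+\alpha_{\neg v}=1,\qquad \alpha_\omega+\sum_{\lambda\in\omega}\alpha_\lambda=3,\qquad\alpha_\omega+\alpha'_\omega=2,$$
for all variables $v$ and clauses $\omega$. Their number is $s:=N+2M$. A satisfying assignment gives a nonnegative integer solution, whose coordinates sum to $s$.

Suppose instead that every assignment violates at least $\delta M$ clauses, and let $\alpha$ be any nonnegative integer vector. Set $v$ to true when $\alpha_v\ge1$. A clause is satisfied as soon as its two equations and the equations of its three variables hold. Each equation is involved in this way with at most five clauses. Hence $\alpha$ violates at least $\delta M/5=\delta s/13$ equations.

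Pad the system with equations $0=0$ to obtain $A\alpha=b$ with $Q$ rows, where $Q<2s$ is a power of two. Let $H$ be the Sylvester–Hadamard matrix of order $Q$. As functions $g_k$, take the coordinates of $\pm H(A\alpha-b)$. Each column of $A$ has $\ell^1$ norm at most $6$, and $\|b\|_1\le3s$. So Lemma 11 applies with $\Gamma=9$, giving $R\le18$, $d=2N+2M+1$ and $p=2Q+1\le4s$.

In the satisfiable case, $2\nu_s=9s$. In the other case, every $\alpha$ satisfies
$$\|H(A\alpha-b)\|_\infty\ge Q^{-1/2}\|H(A\alpha-b)\|_2=\|A\alpha-b\|_2\ge\sqrt{\delta s/13},$$
so $2\nu_s\le9s-\sqrt{\delta p/52}$. For small enough $c$, an approximation within $cR\sqrt p$ distinguishes the two cases.

(iii) Split the $M$ clauses of a gap instance into $s=\lceil\sqrt M\rceil$ blocks of at most $s$ clauses. Introduce an unknown $\alpha_{l,a}$ for each block $l$ and each $\{0,1\}$-assignment $a$ of its variables that satisfies its clauses. If some block has no such assignment, the formula is unsatisfiable and we stop. For a variable $v$ of block $l$, write
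$$|\alpha|_l=\sum_a\alpha_{l,a},\qquad \alpha_l(v)=\sum_aa(v)\,\alpha_{l,a}.$$
We use two families of affine functions:

- $\sum_{l\in S}(|\alpha|_l-1)$, for every set $S$ of blocks;
- $\sum_i\big(\alpha_{l_i}(v_i)-\alpha_{l_i'}(v_i)\big)$, for every family of disjoint ordered pairs of blocks $(l_i,l_i')$, and every choice of variables $v_i$ common to $l_i$ and $l_i'$.

Lemma 11 applies with $\Gamma=2$, so $R\le4$. The data set is built in time $2^{O(s\log s)}$. A satisfying assignment gives a vector $\alpha$ at which all these functions vanish, so $\nu_s\ge s$ in that case.

Suppose that every assignment violates at least $\delta M$ clauses. Let $\alpha$ be a nonnegative integer vector of sum $s$, and let $E$ be the number of blocks with $|\alpha|_l=0$. A function of the first family takes the value $-E$. At most $E$ blocks have $|\alpha|_l\ge2$.

Each block with $|\alpha|_l=1$ carries a single assignment. Among these blocks, choose a maximal family of disjoint pairs whose assignments disagree on some variable, and let $P$ be the number of pairs. Order each pair so that the first block gives that variable the value $0$. The corresponding function of the second family takes the value $-P$.

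By maximality, the unpaired blocks with $|\alpha|_l=1$ agree with one another. Their assignments extend to a global one, which violates at most $(2E+2P)s$ clauses. Since $M\ge s^2/4$, we get $\max(E,P)\ge\delta s/16$. Hence $\nu_s\le s-\delta s/32$.

With $\varepsilon_0=\delta/300$, an approximation of $\nu_s/s$ within $\varepsilon_0R$ distinguishes the two cases. An algorithm with the stated running time would solve gap 3SAT in time
$$2^{O((s\log s)^{2-\zeta})}\le2^{O(M^{1-\zeta/3})},$$
contradicting ETH. $\square$

Together, Theorems 5 and 12(i) place exact training in dimension $d$ between integer programming in $d-2$ variables and in $d-1$ variables, up to polynomial-time reductions.

*Remark 13.* In unbounded dimension, no multiplicative approximation of $\nu_s$ is possible in polynomial time unless P = NP. Indeed, the formula of Lemma 11 only requires that $-x_k\ge0$. It therefore holds with $\Gamma=b_k=0$ when the $h_k$ are incidence vectors of sets. Then $\nu_s>0$ exactly when these sets have a hitting set of size at most $s$.

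## 6. Concluding remarks

Maximum-margin tropical polynomials can be trained on finite data without forming the Veronese embedding, and the monomials can be selected optimally rather than heuristically. The remaining obstacle is the integrality of the exponents. It costs integer programming for exact training, and a discrepancy term for polynomial-time training.

These are worst-case results, and we have not implemented the algorithms. It would be useful to know whether the structure of $K$ allows a polynomial bound with a small exponent in place of (A). Another question is which exponentially large families of monomials admit a polynomial-time oracle for (2.2), since Theorem 5 then gives exact training in polynomial time.

## Appendix A. The gap between integer and real exponents

**Proposition 14.** *There is an absolute constant $c'>0$ with the following property. For all $s\ge1$, $d\ge3$ and $p\ge3$, some set of $p$ points of $\mathbb R^d$ in two classes satisfies*
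$$s\nu_\infty-\nu_s\ge c'R\Phi>0 .$$

*Proof.* We use the embedding of $\ell^2$ into $\ell^1$ by sign matrices [20]. There are an integer $\kappa\ge1$ and a constant $c_0>0$ such that, for every $w\ge1$, some matrix $G\in\{\pm1\}^{\kappa w\times w}$, with rows $G_i$, satisfies
$$\frac1{\kappa w}\sum_i|\langle G_i,z\rangle|\ge c_0\|z\|_2\qquad\text{for all }z\in\mathbb R^w. \tag{A.1}$$
Repeating a point or a coordinate changes none of $R$, $\nu_s$ and $\nu_\infty$. It therefore suffices to use at most $p$ points and at most $d$ coordinates. Both constructions below apply Lemma 11 with $\Gamma=2$, and have $0<R\le4$.

If $m<4\kappa$, take the two functions $\pm(\alpha_1-\frac12)$ on $\mathbb R^2$. This gives three points in dimension three with $s\nu_\infty-\nu_s=1/4$, which is enough since $\Phi\le m<4\kappa$.

If $m\ge4\kappa$, put
$$t=\min\Big\{\Big\lfloor\frac m{4\kappa}\Big\rfloor,\ \Big\lfloor\log_2\frac{2p}m\Big\rfloor\Big\}\ge1,\qquad w=\Big\lfloor\frac m{4\kappa t}\Big\rfloor\ge1,\qquad N=tw .$$
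Then
$$\frac m{8\kappa}\le N\le\frac m{4\kappa},\qquad t\ge\frac1{8\kappa}\min\{m,\ \ln(ep/m)\},$$
so that $\sqrt{Nt}\ge\Phi/(8\kappa)$.

Split the first $N$ coordinates of $\alpha\in\mathbb R^{N+1}$ into blocks $\alpha^{(1)},\dots,\alpha^{(t)}$ of length $w$, and define
$$g_{i,\chi}(\alpha)=\sum_{l=1}^t\chi_l\,\big\langle G_i,\ \alpha^{(l)}-\tfrac12\mathbf 1\big\rangle,\qquad 1\le i\le\kappa w,\quad\chi\in\{\pm1\}^t .$$
The coefficients have absolute value at most $1$, and the constant terms at most $N/2\le s$. There are $\kappa w2^t\le p/2$ functions. So Lemma 11 produces at most $p$ points, in dimension $N+2\le m\le d$.

All the functions vanish at $(\frac12,\dots,\frac12,s-\frac N2)$, whence $s\nu_\infty\ge s$. If $\alpha$ is an integer vector, then $\|\alpha^{(l)}-\frac12\mathbf 1\|_2\ge\sqrt w/2$ for every $l$. Optimizing the signs, averaging over $i$ and applying (A.1), we get
$$\min_{i,\chi}g_{i,\chi}(\alpha)=-\max_i\sum_{l=1}^t\big|\langle G_i,\alpha^{(l)}-\tfrac12\mathbf 1\rangle\big|\le-\frac{c_0}2\,t\sqrt w=-\frac{c_0}2\sqrt{Nt}.$$
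Therefore
$$s\nu_\infty-\nu_s\ \ge\ \frac{c_0}{4}\sqrt{Nt}\ \ge\ \frac{c_0}{128\kappa}\,R\Phi .\qquad\square$$
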